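# Rounds of Lyapunov Invariants in Verification of Finite-Time Termination

Claude

*Autonomous unpublished manuscript*

**Abstract**—Termination is often proved with the help of auxiliary Lyapunov invariants, established either in successive rounds or together by mutual induction. This paper asks how many are ever needed. Suppose that the invariants belong to an $(N+1)$-dimensional space of bounded functions containing the constants, and that they are combined with constant multipliers, the same on every transition. We show that every such termination proof, for an arbitrary program, can be replaced by one with at most $N$ rounds of one invariant each. For mixed-integer linear models with $n$ variables, the worst-case number is exactly $n$ for affine invariants and $\Theta(n^d)$ for invariants of fixed degree $d$. For single-path linear-constraint loops with bounded transition and initial polyhedra, we deduce that the existence of a linear ranking function with a polyhedral supporting invariant, with any number of facets, is NP-complete. This holds for real and for rational coefficients. The dimension bound fails if the multipliers may depend on the transition.

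**Index Terms**—Software Verification, Lyapunov Invariants, Termination, Computational Complexity.

## I. Introduction

A loop often terminates for a reason that holds only on the states it can reach. A termination proof then has two parts: a decreasing function, and supporting invariants that exclude the states where it fails to decrease. In the framework of Roozbehani, Megretski and Feron [1], both parts are Lyapunov invariants, that is, functions satisfying $V(x_+)\le\theta V(x)-\mu$. Their analysis of Euclid's algorithm proceeds in rounds: what one round proves is added to the model before the next search.

This procedure raises a question that [1] leaves aside. *How many rounds can a termination proof need, and can mutually inductive invariants prove termination where no number of rounds can?* For unreachability, the number of invariants is not bounded in terms of the dimension (Section V-C). We show that for termination with constant multipliers it is, and that mutual induction is never needed.

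### A. Overview of Existing Methods

*1) Formal Methods:* Linear ranking functions without supporting invariants can be found by linear programming [2]. Bradley, Manna and Sipma [3] search for a ranking function together with a prescribed number of real supporting inequalities. Heizmann et al. [4] give a linear programming method that is complete for one supporting inequality of rate $\theta=1$. For loops over the integers, existence of a polyhedral support is PSPACE-hard [5].

Open Problem 4 of the survey [6] asks whether polyhedral supports always suffice for a linear ranking function of a single-path loop and, if not, whether their existence is decidable. They do not suffice [7, Proposition 62], and [7] leaves the decision problem unresolved. We solve it for bounded loops. Two neighboring problems were settled recently. Termination of real linear-constraint loops is decidable [8], while existence of polyhedral safety invariants for linear programs with branching is undecidable [9].

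*2) System Theoretic Methods:* Mutually inductive invariants with a nonnegative multiplier matrix are a form of vector Lyapunov function [10], used for safety verification in [11]. Our argument first discards all modes of this matrix except positive real ones, an idea familiar from termination of linear loops [12], [13]. The resulting bidiagonal form resembles nested ranking functions [14] and geometric nontermination arguments [15]. The main new step shortens this form to a length that depends only on the dimension.

The results are as follows.

1. **A normal form (Section III).** With constant multipliers and an $(N+1)$-dimensional space of bounded functions containing the constants, $N$ rounds suffice.
2. **Complexity (Section IV).** For bounded linear-constraint loops, existence of a polyhedrally supported linear ranking function is NP-complete.
3. **Lower bounds (Section V).** The bound on rounds is exact for affine invariants and has the right order in every fixed degree. It does not extend to the edge-dependent rates that [1] allows in graph models.

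## II. Dynamical System Models and Termination Certificates

### A. Generic Models

As in [1], a program is a system $\mathcal S(X,f,X_0,X_\infty)$ with state space $X$, set-valued transition map $f$, initial set $X_0$ and terminal set $X_\infty$. Its set of transitions is
$$\mathcal T=\{(x,y): x\in X\setminus X_\infty,\ y\in f(x)\}.$$
We assume that $X_0$ and $\mathcal T$ are nonempty. Throughout, $\mathcal V$ is a linear space of bounded real functions on $X$ that contains the constants and has dimension $N+1$.

### B. Specific Models

In a *mixed-integer linear model* (MILM), $X\subseteq[-1,1]^n$, and $\mathcal T$ and $X_0$ are defined by linear equations in the state and in auxiliary variables ranging over $[-1,1]$ or $\{-1,1\}$. Any finite set of transitions can be described in this way, with one binary selector per transition.

A *bounded linear-constraint loop* is a model in which $\mathcal T$ and $X_0$ are polytopes. MILMs without binary variables are examples. In complexity statements, each polytope is given by rational linear constraints, possibly involving bounded auxiliary variables.

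### C. Certificates

Vector inequalities are understood componentwise.

**Definition 1.** A *certificate of size* $m\ge0$ in $\mathcal V$ consists of $u\in\mathcal V^m$, $r\in\mathcal V$, a matrix $\Lambda\in\mathbb R_+^{m\times m}$ and a vector $\kappa\in\mathbb R_+^m$ such that
$$u(x)\le0,\quad r(x)\le0\qquad\forall x\in X_0,\tag{1}$$
$$u(y)\le\Lambda u(x),\quad r(y)\le r(x)+\kappa^Tu(x)-1\qquad\forall (x,y)\in\mathcal T.\tag{2}$$

The entries of $\Lambda$ and $\kappa$ are $\mathcal S$-procedure multipliers. Along every execution $u\le0$, so the bounded function $r$ drops by at least one at each step, and the program terminates.

For a bounded linear-constraint loop, an affine certificate of size $m$ exists exactly when some inductive polyhedron $L=\{u\le0\}\supseteq X_0$ with $m$ inequalities admits a linear ranking function on the transitions starting in $L$. This follows from Farkas' lemma. If no transition starts in $L$, that lemma gives $\lambda\ge0$ with $\lambda^Tu(x)\ge1$ on $\mathcal T$, and large multiples of $\lambda$ serve as multipliers. If the loop and $L$ are rational, the certificate can be chosen rational.

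**Definition 2.** A *cascade with $m$ rounds* consists of $V_1,\dots,V_m,r\in\mathcal V$, all nonpositive on $X_0$, and rates $\theta_1\ge\dots\ge\theta_m\ge1$ such that, with $V_0=0$,
$$V_i(y)\le\theta_iV_i(x)+V_{i-1}(x),\qquad r(y)\le r(x)+V_m(x)-1\tag{3}$$
for $1\le i\le m$ and all $(x,y)\in\mathcal T$.

A cascade is a certificate of size $m$ with bidiagonal $\Lambda$. In the terminology of [1], $V_i$ is a $(\theta_i,0)$-Lyapunov invariant once $V_{i-1}\le0$ has been added to the model. After the last round, $r$ is a $(1,1)$-Lyapunov invariant.

## III. Cascades of Lyapunov Invariants as Behavior Certificates

### A. The Number of Rounds

**Theorem 1. Completeness of $N$ Rounds.** Let $\mathcal V$ be an $(N+1)$-dimensional space of bounded functions containing the constants. If a program has a certificate in $\mathcal V$ of any size, then it has a cascade in $\mathcal V$ with at most $N$ rounds.

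*Proof:* Given in Appendix II.

**Remarks**

- Each inequality of the cascade is a nonnegative combination of the original inequalities, bounds on a basis of $\mathcal V$, and $0\le1$. Hence a linear, semidefinite or sum-of-squares relaxation that certifies these also certifies the cascade.
- The theorem asserts existence. It does not say that arbitrary choices in successive rounds succeed, or that the original bound on the number of iterations is preserved.

Let $\mathcal R(n,d)$ be the least number such that every MILM with $n$ state variables that has a polynomial certificate of degree at most $d$ has one of that degree bound and size at most $\mathcal R(n,d)$.

**Theorem 2. Worst-Case Number of Invariants.** We have $\mathcal R(n,1)=n$, and for every $d\ge1$,
$$\binom{\lfloor n/2\rfloor}{d}\le\mathcal R(n,d)\le\binom{n+d}{d}-1.$$
The upper bounds hold for cascades. The lower bounds hold even with mutual induction.

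*Proof:* Theorem 1 gives the upper bounds. Sections V-A and V-B give the lower bounds.

### B. One-Shot Certificates and Unavoidable Rates

Termination can be proved with one function unless some invariant has no margin on $X_0$ and $\Lambda$ is expanding.

**Proposition 1.** Suppose that a certificate in $\mathcal V$ satisfies one of the following conditions:

(I) the spectral radius of $\Lambda$ is at most $1$;

(II) $u\le-\eta\mathbf 1$ on $X_0$ for some $\eta>0$.

Then there are $V\in\mathcal V$, $\theta>1$ and $\mu>0$ with $V\le0$ on $X_0$ and $V(y)\le\theta V(x)-\mu$ on $\mathcal T$.

The lower bounds rest on a necessary condition.

**Proposition 2.** Suppose that a bounded linear-constraint loop with $0\in X_0$ has an affine certificate with matrix $\Lambda$. Then there are $p\ne0$ and $\rho\ge1$, where $\rho$ is $1$ or an eigenvalue of $\Lambda$, such that
$$p^Ty\le\rho\,p^Tx\qquad\forall(x,y)\in\mathcal T.$$

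*Proof:* Both propositions are proved in Appendix II.

## IV. Computation of Certificates

For affine invariants and fixed rates, Farkas' lemma turns the search for a cascade of a bounded linear-constraint loop into a linear program. By Theorem 1, the nonconvex part of the search involves at most $n$ scalars, in place of a matrix of unknown size. The next theorem determines its complexity.

**Theorem 3. Complexity of Supported Ranking.** Given a bounded linear-constraint loop, it is NP-complete to decide whether some inductive polyhedron containing $X_0$, with any number of facets, supports a linear ranking function. This holds both for polyhedra with real coefficients and for polyhedra with rational coefficients.

*Proof:* Given in Appendix II.

**Remarks**

- With rational data, inductiveness and ranking hold on rational states exactly when they hold on real states. The theorem therefore answers the decidability question in [6, Open Problem 4] when the transition and initial polyhedra are bounded.
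- The cascade of Theorem 1 may have irrational coefficients. We do not claim a bound of $n$ facets in the rational case, where the NP witness describes the polyhedron implicitly.

## V. Case Studies

### A. A Bank of Unstable Accumulators

For $\theta\ge2$ and $0<\eta\le1/(6\theta)$, let $\mathcal G(\theta,\eta)$ be the scalar loop with initial state $0$ and transitions $t\mapsto\theta t+\eta$ for $|t|\le1/(2\theta)$. Given an affine certificate, Proposition 2 yields $p\ne0$ and $\rho$ with
$$p\big((\rho-\theta)t-\eta\big)\ge0\qquad\text{for } t=\pm1/(2\theta).$$
Adding the two inequalities gives $p<0$. Hence $|\rho-\theta|\le2\theta\eta\le1/3$, and in particular $\rho\neq1$. Thus:

$(\ast)$ *The matrix of every affine certificate for $\mathcal G(\theta,\eta)$ has a real eigenvalue within $1/3$ of $\theta$.*

Now put $\theta_i=i+1$ and $\eta=1/(6n+6)$, and consider the following program.

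```
x = 0;
while ( |x[i]| <= 1/(2*theta[i]) for all i = 1..n ) {
    read w with w >= 0 and w[1] + ... + w[n] = 1;
    for all i:  x[i] = theta[i]*x[i] + eta*w[i];
}
```

It has the certificate
$$u_i=-x_i,\quad\Lambda=\operatorname{diag}(\theta_i),\quad r=-\tfrac1\eta\textstyle\sum_i x_i,\quad\kappa_i=(\theta_i-1)/\eta.\tag{4}$$
Conversely, restricting any affine certificate to the $i$th coordinate axis gives a certificate for $\mathcal G(\theta_i,\eta)$ with the same matrix. By $(\ast)$, that matrix has at least $n$ distinct eigenvalues. Therefore $\mathcal R(n,1)\ge n$.

### B. Polynomial Invariants

Let $h=\lfloor n/2\rfloor\ge d$ and $K=\binom hd$. Assign distinct rates $\theta_S\in\{2,\dots,K+1\}$ to the $d$-element subsets $S$ of $\{1,\dots,h\}$, and put $\eta=1/(6K+6)$. Write the state as $(a,b)\in[-1,1]^h\times[-1,1]^h$, with one more coordinate held at zero if $n$ is odd. Define
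$$\gamma_S(\xi)=(\mathbf 1_S,\ \xi\mathbf 1_S),\qquad|\xi|\le1.$$

Let $T_d$ be the Chebyshev polynomial of degree $d$. The initial states are the points $\gamma_S(\xi)$ with $T_d(\xi)=0$. There is a transition from $\gamma_S(\xi)$ to $\gamma_S(\xi')$ whenever
$$T_d(\xi)\in\{0,\pm1/(2\theta_S)\},\qquad T_d(\xi')=\theta_ST_d(\xi)+\eta.$$
This finite system is a MILM.

For $S'\subseteq S$, the monomial $\prod_{i\in S'}b_i\prod_{i\in S\setminus S'}a_i$ equals $\xi^{|S'|}$ on $\gamma_S$ and vanishes on the other segments. Hence some polynomial $\tau_S$ of degree $d$ equals $T_d(\xi)$ on $\gamma_S$ and vanishes on the others. Formula (4), with $\tau_S$ in place of $x_i$, gives a certificate of degree $d$.

For the lower bound, fix $S$. Given a polynomial $V$ of degree at most $d$ and $|t|<1$, let $\bar V(t)$ be the mean of $V(\gamma_S(\xi))$ over the $d$ roots of $T_d(\xi)=t$. These roots lie in $[-1,1]$. By Newton's identities, their power sums of order below $d$ do not depend on $t$, and the power sum of order $d$ is affine in $t$. So $\bar V$ is affine.

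Averaging (1) and (2) over the roots therefore turns any certificate of degree at most $d$ into an affine certificate for $\mathcal G(\theta_S,\eta)$ with the same matrix. By $(\ast)$, that matrix has at least $K$ distinct eigenvalues, and $\mathcal R(n,d)\ge K$.

### C. Edge-Dependent Multipliers

Take $X=[0,1]$, $X_0=\{0\}$ and quadratic invariants, so that $N=2$. For $0\le i<m$, include an edge from $i/m$ to $(i+1)/m$ and a self-loop at the midpoint $(i+\frac12)/m$. If $\Lambda$ and $\kappa$ may depend on the edge, termination is proved by
$$u_i(x)=\left(x-\tfrac im\right)\left(\tfrac{i+1}m-x\right),\qquad r(x)=-mx.$$
Use zero multipliers on the forward edges. On the $i$th self-loop, use $\Lambda=I$ and a large multiplier for $u_i$ alone.

In any such proof, every invariant is nonpositive at all grid points, and some invariant is positive at each midpoint. A quadratic that is nonpositive on the grid is positive at no more than one midpoint. So $m$ invariants are necessary, with $m$ arbitrary. The same count applies to proving that the midpoints are unreachable.

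## VI. Concluding Remarks

For bounded functions and constant multipliers, the dimension of the search space limits the number of invariants needed to prove termination, and they can be established one at a time. For bounded linear-constraint loops, this removes the need to prescribe a number of supporting inequalities. Three questions remain: the exact value of $\mathcal R(n,d)$ for $d\ge2$, the possible loss in the certified iteration bound, and the decision problem for unbounded loops.

## Appendix I: Stacks

Let $R\subset\mathbb R^N\times\mathbb R^N$ and $R_0\subset\mathbb R^N$ be nonempty polytopes, serving as the transition and initial sets. Certificates and cascades in this appendix are affine.

A *test* $j$ is a vertex of $R$ (a transition test) or of $R_0$ (an initial test). For an affine function $W$, put

- $A_jW=W(x)$ and $B_jW=W(y)$ for a transition test $j=(x,y)$;
- $A_jW=0$ and $B_jW=W(x)$ for an initial test $j=x$.

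Let $M_j(z)=zA_j-B_j$.

A *layer* $(\theta,\ell,P)$ has a rate $\theta\ge1$, a length $\ell\ge1$, and a polynomial $P(\varepsilon)=\sum_{i<\ell}P_i\varepsilon^i$ whose coefficients are affine functions. Its *residual* at $j$ is the real polynomial
$$\Delta_j(\varepsilon)=M_j(\theta+\varepsilon)P(\varepsilon)\bmod\varepsilon^\ell.$$
A nonzero residual is *positive* if its lowest nonzero coefficient is positive.

A *stack* is a finite list of layers with strictly decreasing rates such that

1. at every test, the first nonzero residual, if there is one, is positive;
2. every transition test has a nonzero residual.

A test is *open* at a layer if its residuals in all earlier layers vanish. The length of a stack is the sum of the lengths of its layers.

Associate with a stack the rational function
$$\Phi(z)=\sum_{\text{layers}}(z-\theta)^{-\ell}P(z-\theta).\tag{5}$$
The principal part of $M_j\Phi$ at $\theta$ is $(z-\theta)^{-\ell}\Delta_j(z-\theta)$. The stack conditions thus say that $M_j\Phi$ tends to $+\infty$ as $z$ decreases to its largest pole, if it has one, and that it has one for every transition test.

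**Lemma 1.** A certificate with matrix $\Lambda$ yields a stack, each of whose rates is $1$ or an eigenvalue of $\Lambda$.

*Proof:* Put $v_t=r+\sum_{s<t}\kappa^T\Lambda^su$. By (1) and (2), $v_t\le0$ on $R_0$ and $v_t(y)\le v_{t+1}(x)-1$ on $R$. Let
$$\Psi(z)=\sum_{t\ge0}v_tz^{-t-1}=\frac{r+\kappa^T(zI-\Lambda)^{-1}u}{z-1}.$$
Then
$$M_j(z)\Psi(z)=A_jv_0+\sum_{t\ge0}(A_jv_{t+1}-B_jv_t)z^{-t-1}.$$
The coefficients in the sum are nonnegative, and at least $1$ for transition tests. Let $\rho_j$ be the largest modulus of a pole of $M_j\Psi$, or $0$ if there is no pole. By Pringsheim's theorem, a positive $\rho_j$ is itself a pole, and $M_j\Psi\to+\infty$ as $z\downarrow\rho_j$. For transition tests, $\rho_j\ge1$. The principal parts of $\Psi$ at those $\rho_j$ that are at least $1$ therefore form a stack. ∎

**Lemma 2.** If a stack exists, there is one whose layers of rate greater than $1$ have total length at most $N$, and whose layer of rate $1$, if present, has length one. Each of its rates is rational or a rate of the given stack.

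*Proof:* Among stacks with rates of the stated kind, choose one of minimal length $k$. List the coefficients of its layers, in order, as $W_1,\dots,W_k$.

*Step 1: The last layer has length one.* Let it be $(\theta,\ell,P)$. For small $\varepsilon>0$, the number $M_j(\theta+\varepsilon)P(\varepsilon)$ is positive at every open transition test. At an open initial test it equals $\Delta_j(\varepsilon)$, and so is nonnegative. We may therefore replace the layer by $(\theta+\varepsilon,1,P(\varepsilon))$, with $\theta+\varepsilon$ rational. Minimality gives $\ell=1$.

*Step 2: The functions $W_1,\dots,W_{k-1}$ vanish at a common vertex $x_0$ of $R_0$.* Otherwise every initial test has a nonzero residual before the last layer. Delete the last layer. The preceding layer $(\theta,\ell,P)$ has $\theta>1$. Add a small constant $c>0$ to $P_{\ell-1}$.

This adds $(\theta-1)c\,\varepsilon^{\ell-1}$ to each transition residual, making all the open ones positive. It subtracts $c\,\varepsilon^{\ell-1}$ from the open initial residuals, which were positive and remain so. We obtain a shorter stack, a contradiction.

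*Step 3: An interpolation formula.* Fix a layer $(\theta,\ell,P)$. Let $J$ be its set of open tests, $\mathbf w$ the column of coefficients of all earlier layers, and $E$ their span. The vanishing of the earlier residuals reads
$$B_j\mathbf w=\Gamma A_j\mathbf w\qquad(j\in J),$$
where $\Gamma$ is a bidiagonal matrix, independent of $j$, with the earlier rates on its diagonal. Hence $M_j(z)\mathbf w=(zI-\Gamma)A_j\mathbf w$. For $W=c^T\mathbf w\in E$, define
$$G(z)=c^T(\theta I-\Gamma)(zI-\Gamma)^{-1}\mathbf w,$$
with $G=0$ if there are no earlier layers. Then $G$ has no pole in $[1,\theta]$, and
$$G(\theta)=W,\qquad M_j(z)G(z)\text{ is independent of }z\text{ for }j\in J.\tag{6}$$

*Step 4: The functions $W_1,\dots,W_{k-1}$ are linearly independent.* Otherwise some layer $(\theta,\ell,P)$ other than the last satisfies
$$P_h+c_1P_{h-1}+\dots+c_hP_0\in E$$
for some $0\le h<\ell$. Multiplying $P$ by $1+c_1\varepsilon+\dots+c_h\varepsilon^h$ modulo $\varepsilon^\ell$ preserves the sign or vanishing of every residual. So we may assume $P_h\in E$. Take $G$ from (6) with $W=P_h$, and put
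$$U(\varepsilon)=\sum_{i<h}P_i\varepsilon^i+\varepsilon^hG(\theta+\varepsilon).$$
For $j\in J$, the function $M_j(\theta+\varepsilon)U(\varepsilon)$ is a polynomial of degree at most $h$, by (6). Since $U\equiv P$ modulo $\varepsilon^{h+1}$, we have the exact identity
$$M_j(\theta+\varepsilon)U(\varepsilon)=\bar\Delta_j(\varepsilon),\qquad\text{where }\bar\Delta_j=\Delta_j\bmod\varepsilon^{h+1}.$$
Define $Q$ by $P\equiv U+\varepsilon^{h+1}Q$ modulo $\varepsilon^\ell$. At tests $j\in J$ with $\bar\Delta_j=0$, the layer $(\theta,\ell-h-1,Q)$ has residual $\Delta_j/\varepsilon^{h+1}$. Below, this layer is omitted if its length is zero.

If $h\ge1$, replace $(\theta,\ell,P)$ by the two layers
$$(\theta+\varepsilon_0,\,1,\,U(\varepsilon_0)),\qquad(\theta,\,\ell-h-1,\,Q),$$
with $\varepsilon_0>0$ small and $\theta+\varepsilon_0$ rational. On $J$, the first has a positive residual where $\bar\Delta_j\ne0$ and zero residual elsewhere. The second reproduces the remaining signs. The result is a stack of length $k-h$.

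If $h=0$, then $M_jG=\bar\Delta_j$ is a nonnegative constant for each $j\in J$. Replace the layer by $(\theta,\ell-1,Q)$. Let $(\theta',\ell',P')$ be the layer now in its position, which exists because the original layer was not last. Add $KG(\theta'+\varepsilon)\bmod\varepsilon^{\ell'}$ to $P'$. This adds the constant $K\bar\Delta_j$ to its residual at $j\in J$. For large $K$, that residual is positive wherever $\bar\Delta_j>0$, and the other tests keep their first nonzero sign. The result is a stack of length $k-1$.

Both cases contradict minimality.

*Step 5: Counting.* Steps 2 and 4 give $k-1\le N$. If $k\le N$, the lemma follows from Step 1.

If $k=N+1$, then $W_1,\dots,W_N$ span all affine functions vanishing at $x_0$. So $x_0$ is the only initial test open at the last layer $(\theta,1,W_k)$, and $W_k(x_0)\le0$. Replace $W_k$ by $W=W_k-W_k(x_0)$. This does not decrease any transition residual, and makes the residual at $x_0$ zero. Now $W\in E$, so (6) allows us to replace the last layer by $(1,1,G(1))$. ∎

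**Lemma 3.** Let $\Phi$ come from a stack. Suppose that $\theta_1\ge\dots\ge\theta_{m+1}=1$ and that $\Phi(z)\prod_{i=1}^{m+1}(z-\theta_i)$ is a polynomial. Then there is a cascade with rates $\theta_1,\dots,\theta_m$.

*Proof:* For $0\le i\le m+1$, put $\Phi_i=\Phi\prod_{l>i}(z-\theta_l)$. Let $V_i$ be the coefficient of $z^{-t-1}$ in its expansion at infinity, for a large integer $t$. Then $V_0=0$. Since $z\Phi_i=\theta_i\Phi_i+\Phi_{i-1}$, the corresponding coefficient of $M_j\Phi_i$ is
$$A_j(\theta_iV_i+V_{i-1})-B_jV_i.\tag{7}$$

For $i\le m$, the factor $\prod_{l>i}(z-\theta_l)$ cancels all poles below $\theta_{i+1}$ and is positive for $z>\theta_{i+1}$. Thus each $M_j\Phi_i$ either has no pole, or has only positive real poles and tends to $+\infty$ at the largest one from the right. By partial fractions, (7) is zero in the first case and positive for large $t$ in the second.

The second case occurs for $i=m+1$ at every transition test. Fix a $t$ that works for all $i$ and $j$, and put $r=V_{m+1}$. After a common scaling, the cascade inequalities hold at all vertices, hence on $R$ and $R_0$. ∎

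## Appendix II: Proofs

**Proof of Theorem 1.** Choose a basis $1,\phi_1,\dots,\phi_N$ of $\mathcal V$ with $|\phi_i|\le C$. The map $\phi=(\phi_1,\dots,\phi_N)$ identifies $\mathcal V$ with the affine functions on $\mathbb R^N$. Let $R_0\subseteq[-C,C]^N$ be the polytope cut out by the inequalities in (1), and let $R\subseteq[-C,C]^{2N}$ be cut out by those in (2). These polytopes contain the images of $X_0$ and $\mathcal T$, and the certificate is valid on them by construction.

Lemmas 1–3 give an affine cascade for $(R,R_0)$ with at most $N$ rounds. Composing it with $\phi$ proves the theorem. Farkas' lemma on $R$ and $R_0$ gives the first remark after it. ∎

**Proof of Proposition 1.** In case (I), take $\theta>1$ and $V=r+\kappa^T(\theta I-\Lambda)^{-1}u$. The inverse is nonnegative. Hence $V\le0$ on $X_0$, and (2) gives
$$V(y)\le\theta V(x)-1-(\theta-1)r(x).$$
Since $r$ is bounded, $\mu=1/2$ works for $\theta$ close to $1$.

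In case (II), we may assume that the spectral radius $\theta$ of $\Lambda$ exceeds $1$. The Perron–Frobenius theorem gives $c\ge0$ with $c^T\mathbf 1=1$ and $c^T\Lambda=\theta c^T$. Take $V=c^Tu+\eta$ and $\mu=(\theta-1)\eta$. ∎

**Proof of Proposition 2.** Lemmas 1 and 3 give a cascade whose rates are $1$ or eigenvalues of $\Lambda$. Write $V_{m+1}=r$ and $\theta_{m+1}=1$. If all its members were constant, (3) would give $V_m\ge1$, contrary to $V_m(0)\le0$.

Let $V_i=p^Tx+c$ be the first nonconstant member. Both $c$ and the constant $V_{i-1}$ are nonpositive. Therefore (3) implies $p^Ty\le\theta_ip^Tx$. ∎

**Proof of Theorem 3.**

*a) Membership in NP, real coefficients.* By Lemmas 1–3, a certificate exists exactly when there is a stack of length $k\le n+1$. We show that such a stack has a short description that can be checked efficiently.

Write each of $\mathcal T$ and $X_0$ as an affine image of a polytope $\Xi=\{\xi\ge0:H\xi=g\}$ in which one coordinate is fixed at $1$. On each $\Xi$, the residual coefficients, listed in order, are affine functions $\sigma_1,\dots,\sigma_k$. The stack conditions extend from vertices to all points by convexity. Hence the sets $\{\sigma_1=\dots=\sigma_i=0\}$ are nested faces of $\Xi$, possibly empty.

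Let $Z_i$ be the set of coordinates vanishing on the $i$th face, and let $Z_0=\varnothing$. Checking the vertices shows that, after scaling the stack,
$$\sigma_i(\xi)\ge\sum_{l\in Z_i}\xi_l\qquad\text{for all }\xi\in\Xi\text{ that vanish on }Z_{i-1}.\tag{8}$$
For the transition polytope, $Z_k$ contains every coordinate. Conversely, these conditions imply the stack conditions.

The witness specifies the layer lengths and the sets $Z_i$. By Farkas' lemma, (8) then splits into one linear system per layer. Each has polynomial size, with entries affine in that layer's rate. Its feasibility depends only on the signs of the minors of its augmented matrix.

These minors are polynomials in the rate, of polynomial degree and bit size. Their real roots, together with $1$, are bounded by $2^{\mathrm{poly}}$, and distinct ones are at least $2^{-\mathrm{poly}}$ apart [16]. Thus each rate is either such a root, or can be moved to a short rational number in the same interval between roots, preserving the order of the rates.

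By Cramer's rule, each layer and its multipliers can then be chosen as ratios of minors evaluated at its rate $\theta$. In particular, they lie in $\mathbb Q(\theta)$. Verification requires only comparing the rates and evaluating signs of polynomials at one real algebraic number at a time. This takes polynomial time [16].

*b) Membership in NP, rational coefficients.* Call an algebraic number $\theta\ge1$ *dominant* if all its conjugates have modulus at most $\theta$. We claim that a rational certificate exists exactly when there is a stack with dominant rates. Rational rates are dominant, so Lemma 2 and part a) preserve this property. Dominance can be checked in polynomial time by factoring and root isolation. The claim therefore gives membership in NP.

For a rational certificate, the functions $M_j\Psi$ in Lemma 1 have rational coefficients. Every conjugate of $\rho_j\geq1$ is then a pole, so $\rho_j$ is dominant.

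For the converse we use two published results.

- If an irreducible integer polynomial has exactly $h$ roots on a circle centered at $0$, and one of them is real, then it is a polynomial in $z^h$ [17].
- Suppose that a nonnegative rational sequence is an interleaving of finitely many rational linear recurrence sequences, each having a single characteristic root of maximal modulus, possibly repeated. Then it lies in a finitely generated, shift-invariant cone of nonnegative rational sequences. This is Soittola's theorem [18], [19].

Take a stack with dominant rates. By part a), each layer may be taken over $\mathbb Q(\theta)$. Multiply it by an element of $\mathbb Q(\theta)$ that is close to $1$ and whose images under the other embeddings are close to $0$. Such elements exist because a number field is dense in the product of its Archimedean completions.

Sum all conjugates of all terms in (5), and expand the result as $\sum_t v_tz^{-t-1}$. The affine functions $v_t$ have rational coefficients. Put
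$$s_j^v(t)=A_jv_{t+1}-B_jv_t.$$
Tests are rational, so the conjugates of a zero residual are zero. If all residuals at $j$ vanish, then $s_j^v=0$. Otherwise let $\theta$ be the rate of the first nonzero one. Conjugates of later rates have modulus less than $\theta$. By the first quoted result and the chosen scaling,
$$s_j^v(t)=t^e\theta^t\Big(\alpha+\sum_\omega\alpha_\omega\omega^t+o(1)\Big),\qquad\sum_\omega|\alpha_\omega|<\alpha,$$
where $e\ge0$ and the $\omega$ are roots of unity. After discarding finitely many initial terms of $v$, each such sequence is bounded below by some $\mu>0$. On residue classes modulo a common order $h$ of the $\omega$, its only characteristic root of maximal modulus is $\theta^h$. Soittola's theorem gives a cone $\mathcal C_j$ containing $s_j^v$. If $s_j^v=0$, take $\mathcal C_j=\{0\}$.

In the finite-dimensional rational space spanned by the shifts of $v$, consider
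$$\mathcal C=\{w:s_j^w\in\mathcal C_j\text{ for every test }j\}.$$
This cone is polyhedral, is shift-invariant, and contains $v$. Let $u$ collect the time-zero terms of its generators. Their time-one terms equal $\Lambda u$ for a rational $\Lambda\ge0$. The inequalities $s_j^w(0)\ge0$ then give $u\le0$ on $X_0$ and $u(y)\le\Lambda u(x)$ on $\mathcal T$.

Finally, let $r=v_0+\dots+v_{T-1}$, which is nonpositive on $X_0$. On $\mathcal T$,
$$r(y)\le r(x)+v_T(x)-v_0(x)-T\mu.$$
Here $v_T=\kappa^Tu$ for a rational $\kappa\ge0$, and $v_0$ is bounded. A large $T$ gives (2), which proves the claim.

*c) NP-hardness.* We encode Boolean choices in the digits of one number, an idea used for quadratic programming in [20], [21]. Take a formula in $\nu$ variables with three literals per clause. For $b,c\in[0,1]^\nu$, define linear functions with values in $[0,1]$ by $s_\nu=q_\nu=0$ and
$$s_{i-1}=\frac{s_i+4b_i}5,\qquad q_{i-1}=\frac{q_i+8c_i+16b_i}{25}.$$
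Let $\mathcal Z$ be the polytope on which $c_i\ge b_i+s_i-1$ for all $i$ and the literals of each clause sum to at least $1$, a literal being $b_i$ or $1-b_i$. It contains the point with all $b_i=1/2$ and $c_i=1$. We have
$$25(q_{i-1}-s_{i-1}^2)=(q_i-s_i^2)+8\big[c_i-b_i(b_i+s_i-1)\big]+8b_i(1-b_i),$$
and the bracket is nonnegative on $\mathcal Z$.

A satisfying assignment $b$, with $c_i=b_is_i$, gives a point of $\mathcal Z$ with $q_0=s_0^2$. If the formula is unsatisfiable, every point of $\mathcal Z$ has some $b_i\in[1/3,2/3]$, since otherwise rounding would satisfy all clauses. In that case $q_0-s_0^2>25^{-\nu}$ on $\mathcal Z$.

Put $\delta=25^{-\nu}/6$ and
$$Y_0=\{(1,s_0,s_0,q_0):(b,c)\in\mathcal Z\},\qquad Y=Y_0+[-\delta,\delta]^4.$$
In the unsatisfiable case, every $g\in Y$ has $g_1g_4-g_2g_3>0$, because the perturbation changes this determinant by at most $6\delta$.

Let $e\in Y_0$ be the image of the point named above, and let $Y^*$ be the dual cone of $Y$. Define a loop with two state variables by $X_0=\{0\}$ and
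$$\mathcal T=\{(x,y):\ \zeta=(x-y,\,x)\in Y^*,\ e^T\zeta=\delta\}.$$
On $Y^*$ we have $e^T\zeta\ge\delta\|\zeta\|_1$. So $\mathcal T\subseteq[-1,1]^4$, and the corresponding vectors $\zeta$ generate $Y^*$. The set $\mathcal T$ is nonempty because $(1,0,0,0)\in Y^*$. Linear programming duality describes it in polynomial size, with auxiliary variables bounded by $2^{\mathrm{poly}}$. For every $p$ and $\rho$,
$$\rho\,p^Tx-p^Ty=\big(p,\ (\rho-1)p\big)^T\zeta.\tag{9}$$

If the formula is satisfiable, take $p=(1,s_0)$ and $\rho=1+s_0$ at a satisfying assignment. The vector in (9) is interior to $Y$, so (9) is at least some rational $\mu>0$ on $\mathcal T$. Then $u=p^Tx$, $\Lambda=\rho$, $r=u/\mu$ and $\kappa=(\rho-1)/\mu$ form a rational certificate.

Conversely, suppose that a real certificate of any size exists. Proposition 2 and (9) give a nonzero vector $(p,(\rho-1)p)$ in $Y^{**}$, the cone generated by $Y$. Its determinant is zero, so the formula is satisfiable.

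Hardness persists without auxiliary variables. Write $\mathcal T$ as an image of $\Xi$, and add the point $\xi\in\Xi$ used in the latest transition to the state, initialized anywhere in $\Xi$. A certificate of the old loop is one of the new loop. Conversely, restrict a supporting polyhedron of the new loop to $\xi\in\Xi$ and project it. This gives an inductive polyhedron of the old loop containing no fixed point. The displacements $x-y$ of transitions starting in it form a compact convex set that omits $0$, and separation yields a linear ranking function. ∎
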